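# DISPLACED SUBGRADIENTS IN BUNDLE METHODS FOR WEAKLY CONVEX FUNCTIONS: A TWO-THIRDS LAW

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study the minimization of a Lipschitz, weakly convex function over a closed convex set when the oracle answers at an undisclosed point within distance $r$ of the requested one. Criticality is measured with the Goldstein subdifferential of a fixed radius. Treating the displacement as an additive error in the subgradient inequality gives accuracy of order $r^{1/2}$. We present a deterministic bundle method that reaches accuracy of order $r^{2/3}$, with a number of oracle calls that is polynomial in $1/r$ and independent of the dimension. The exponent is optimal: no randomized method making polynomially many calls, in the dimension and $1/r$, has a dimension-independent accuracy $O(r^s)$ with $s>2/3$. In the same sense, the optimal exponent is $1/2$ if the oracle may average nearby subgradients, and no positive exponent is attainable without a bound on the weak convexity modulus.

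**Keywords:** Nonsmooth optimization, weak convexity, bundle methods, inexact oracles, backward error, oracle complexity.

**AMS subject classification:** Primary, 90C26, 90C60; Secondary, 49J52, 65K05.

## 1. INTRODUCTION

This paper concerns the problem

$$\min\{f(x):x\in C\},\tag{1}$$

where $C\subset\mathbb R^n$ is a nonempty closed convex set onto which one can project, and $f$ is a Lipschitz, weakly convex function known only through an inexact oracle. Maxima of smooth functions are the basic example.

An oracle can err in two ways. It can return a vector close to a subgradient at the requested point, which is a *forward error*. It can also return a subgradient at a point close to the requested one, which is a backward error, or *displacement*. Displacement occurs when the argument is rounded to a lower precision, or when a design can be implemented only up to a tolerance. The two errors together form the usual notion of a numerically stable evaluation [Hig02]. For a function with Lipschitz gradient, a small displacement is a small forward error. Near a kink, an arbitrarily small displacement can change the subgradient by as much as twice the Lipschitz constant.

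Bundle methods for *convex* functions tolerate non-vanishing errors [Kiw06]. Displacement is harmless there, because a displaced subgradient is an $\epsilon$-subgradient.

For *nonconvex* functions and *exact* oracles, the complexity of computing critical points in the sense of Goldstein [Gol77] is studied in [ZLJ+20, DDL+22, JKL+23, KL24, Kor26]. For weakly convex functions and the Moreau envelope criterion, see [DD19, LP26].

For *nonconvex* functions and *inexact* oracles, non-vanishing errors are treated for subgradient methods in [SZ98], for bundle methods in [HSS12, Nol13, HSS16], and for gradient sampling in [BCZ26]. Our starting point is the manuscript [HSS12] of Hare, Sagastizábal and Solodov. It asks what an inexact subgradient of a nonconvex function should be, and adopts forward errors on the grounds that they subsume subgradients taken at nearby points. That reduction is not valid (Example 1.1), so the cost of displacement remains to be determined.

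The best dimension-independent estimate we know comes from analyses with additive errors. Let $L$ be the Lipschitz constant and $\rho$ the weak convexity modulus. A subgradient displaced by $r$ satisfies the subgradient inequality up to an error of order $Lr$. The analysis of gradient descent with an approximate max-oracle in [JNJ20] turns such an error into accuracy of order $(\rho Lr)^{1/2}$.

We show that the square root can be beaten, and determine by how much. Let $\delta$ be the radius in the criticality measure and $\varepsilon$ the forward error.

- A deterministic bundle method reaches accuracy
$$O\Big(\varepsilon+(\rho L^2r^2/\delta)^{1/3}+(\rho+L/\delta)\,r\Big)$$
with a polynomial, dimension-independent number of calls (Theorem 5.3). It needs $L$ and $\rho$, but no function values.
- For small $r$, and in dimension of order $r^{-2}$ up to logarithmic factors, no randomized method improves on $(\rho L^2r^2/\max\{\delta,L/\rho\})^{1/3}$ by more than a factor polylogarithmic in its number of calls (Theorem 6.1).
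- If the oracle may return any element of the Goldstein subdifferential of radius $r$, both statements hold with $(\rho Lr)^{1/2}$ in place of the cube root.

The method averages subgradients along a segment, traversed from the trial point back to the center, and shifts each query by a multiple of the preceding answer. The outer loop and the count of null steps follow [Wol75, ZLJ+20, DDL+22], and averages along segments are used in [CMO23]. The shift resembles the ascent step of sharpness-aware minimization [FKMN21] and the sup-convolution of [LL86]. We have not seen it used to cancel displacement errors. The lower bound uses the standard device of random directions revealed one at a time [NY83, CDHS20]. It conceals a slope at the evaluation points, as do the deterministic lower bounds of [JKL+23].

The rest of this section fixes the assumptions and the oracles. Section 2 introduces the bundle ingredients, and Section 3 explains the shift and bounds the resulting linearization error. The algorithm is stated in Section 4 and analyzed in Section 5. Section 6 contains the lower bounds, and Section 7 some final remarks.

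### 1.1. Notation and standing assumptions

We write $|\cdot|$ for the Euclidean norm, $B_r(x)$ for the closed ball, and $\partial f$ for the Clarke subdifferential. The projection onto $C$ is $P_C$, its indicator function is $\mathtt i_C$, and $\partial\mathtt i_C$ is its normal cone, which is empty outside $C$. The numbers $L,\rho,\delta$ are positive, and

$$\boxed{\begin{array}{c}f:\mathbb R^n\to\mathbb R\text{ is bounded below on }C;\text{ on an open convex set containing}\\ C+B_{2\delta}(0),\ f\text{ is }L\text{-Lipschitz and }f+\frac\rho2|\cdot|^2\text{ is convex.}\end{array}}\tag{2}$$

For $z,z'$ in that set and $\xi\in\partial f(z)$, we then have $|\xi|\le L$ and

$$f(z')\ge f(z)+\langle\xi,z'-z\rangle-\tfrac\rho2|z'-z|^2.\tag{3}$$

### 1.2. Inexact oracles and displacement

The Goldstein subdifferential of radius $r$ is

$$\partial^G_rf(x):=\operatorname{conv}\bigcup_{z\in B_r(x)}\partial f(z).$$

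Section 1.2 of [HSS12] asserts that $\partial^G_rf(x)\subset\partial f(x)+B_{Lr}(0)$. This is true if $L$ is a Lipschitz constant of $\nabla f$, but not if it is a Lipschitz constant of $f$.

**Example 1.1.** For $f(x)=|x|$ and $x=r/2$, the number $-1$ is a subgradient at a point of $B_r(x)$. Its distance from $\partial f(x)=\{1\}$ is $2$, however small $r$ is.

We therefore keep the two errors separate.

**Definition 1.2 (Oracles).** Let $0\le r\le\delta$ and $\varepsilon\ge0$. Called at $q\in C+B_\delta(0)$, a *displaced oracle* selects a point $z\in B_r(q)$, which it does not disclose, and returns $f(z)$ and a vector

$$g\in\partial f(z)+B_\varepsilon(0).$$

A *Goldstein oracle* returns such a value $f(z)$ and a vector $g\in\partial^G_rf(q)+B_\varepsilon(0)$.

The selections may be adversarial. For $r=0$, both oracles have the subgradient error of [HSS12].

## 2. BUNDLE INGREDIENTS AND CRITICALITY MEASURE

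### 2.1. Bundle information

In line with [HSS12, eq. (17)], we measure the criticality of $x\in C$ by

$$V_\delta(x):=\operatorname{dist}\big(0,\ \partial^G_\delta f(x)+\partial^G_\delta\mathtt i_C(x)\big).$$

The method keeps a center $\hat x\in C$ and a finite bundle

$$\mathscr B\subset\partial^G_\delta f(\hat x)+\partial^G_\delta\mathtt i_C(\hat x)+B_\varepsilon(0).\tag{4}$$

The aggregate $G$ is the element of least norm in $\operatorname{conv}\mathscr B$. The right side of (4) is convex, so

$$V_\delta(\hat x)\le|G|+\varepsilon.\tag{5}$$

### 2.2. Trial points and cuts

Put $\ell:=\delta/2$. For $G\ne0$, define

$$d:=-\ell G/|G|,\qquad x^+:=P_C(\hat x+d),\qquad\nu:=\hat x+d-x^+\in\partial\mathtt i_C(x^+).\tag{6}$$

Then $|x^+-\hat x|\le\ell$. Given a vector $\bar g$, the associated cut is

$$g^+:=\bar g+|\bar g|\,\nu/|\nu|,\tag{7}$$

with $g^+:=\bar g$ if $\nu=0$. Since $\langle\nu,x^+-\hat x\rangle\ge0$, we have $\langle\nu,d\rangle\ge|\nu|^2$. Hence

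$$\langle g^+,d\rangle\ge\langle\bar g,x^+-\hat x\rangle+\langle\bar g,\nu\rangle+|\bar g||\nu|\ge\langle\bar g,x^+-\hat x\rangle.\tag{8}$$

## 3. NOISE ATTENUATION BY SHIFTED QUERIES

The vector $\bar g$ is produced by a *sweep*, whose parameters are an integer $M\ge1$ and a number $\lambda\ge0$. Put $y^i:=x^++\frac iM(\hat x-x^+)$ and $g^{-1}:=0$. For $i=0,\dots,M-1$, call the oracle at

$$q^i:=y^i+\lambda g^{i-1},$$

and let $g^i$ be the vector returned. The result of the sweep and its linearization error are

$$\bar g:=\frac1M\sum_{i=0}^{M-1}g^i,\qquad\mathtt E:=f(x^+)-f(\hat x)-\langle\bar g,x^+-\hat x\rangle.$$

The purpose of the shift is the following. After summation by parts, displacement costs about $r|g^i-g^{i-1}|$ at call $i$. The shift earns a multiple of $\lambda|g^i-g^{i-1}|^2$ at the same call. The net loss is thus of order $r^2/\lambda$ instead of $Lr$.

**Proposition 3.1 (Error bound).** *Assume (2). Let $\hat x,x^+\in C$ satisfy $|x^+-\hat x|\le\ell$, and let $\lambda(L+\varepsilon)+r\le\ell$. Then $\bar g\in\partial^G_\delta f(\hat x)+B_\varepsilon(0)$, and the following hold.*

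*(i) For a displaced oracle and $0<\lambda\le1/(6\rho)$,*

$$\mathtt E\le\varepsilon\ell+\lambda L^2+\frac{3\rho\ell^2}{2M}+5M\Big(\frac{r^2}\lambda+\lambda\varepsilon^2\Big).\tag{9}$$

*(ii) For a Goldstein oracle and $\lambda=0$,*

$$\mathtt E\le\varepsilon\ell+\frac{\rho\ell^2}M+M(2Lr+\rho r^2).\tag{10}$$

*Proof.* By induction, $B_r(q^i)\subset B_\delta(\hat x)$ and $|g^i|\le L+\varepsilon$. This gives the inclusion. Put $s:=(\hat x-x^+)/M$.

(i) Choose $z^i\in B_r(q^i)$ and $\xi^i\in\partial f(z^i)$ with $|g^i-\xi^i|\le\varepsilon$. Put $\xi^{-1}:=0$, $\Delta^i:=\xi^i-\xi^{i-1}$ and $r':=r+\lambda\varepsilon$. Then

$$z^i=y^i+\lambda\xi^{i-1}+e^i\quad\text{with}\quad|e^i|\le r'.$$

Define $z^M$ by the same formula with $e^M:=0$. For $0\le i<M$,

$$z^{i+1}-z^i=s+\lambda\Delta^i+e^{i+1}-e^i.$$

With sums over $0\le i<M$, we have

$$\sum\langle\xi^i,\Delta^i\rangle=\tfrac12|\xi^{M-1}|^2+\tfrac12\sum|\Delta^i|^2,$$

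$$\sum\langle\xi^i,e^{i+1}-e^i\rangle=-\sum\langle\Delta^i,e^i\rangle\ge-r'\sum|\Delta^i|.$$

Moreover, since $6\rho\lambda\le1$,

$$\tfrac\rho2|z^{i+1}-z^i|^2\le\tfrac{3\rho}2\big(|s|^2+\lambda^2|\Delta^i|^2+4r'^2\big)\le\tfrac{3\rho}2|s|^2+\tfrac\lambda4|\Delta^i|^2+\frac{r'^2}\lambda.$$

Sum (3) over the pairs $(z^i,z^{i+1})$, and use $\frac\lambda4|\Delta^i|^2-r'|\Delta^i|\ge-r'^2/\lambda$. This yields

$$f(z^M)-f(z^0)\ge\langle\bar g,\hat x-x^+\rangle-\varepsilon\ell+\tfrac\lambda2|\xi^{M-1}|^2-\frac{3\rho\ell^2}{2M}-\frac{2Mr'^2}\lambda.$$

At the two ends, Lipschitz continuity gives

$$f(z^M)\le f(\hat x)+\tfrac\lambda2\big(L^2+|\xi^{M-1}|^2\big),\qquad f(z^0)\ge f(x^+)-Lr\ge f(x^+)-\tfrac\lambda2L^2-\frac{r^2}{2\lambda}.$$

Therefore $\mathtt E\le\varepsilon\ell+\lambda L^2+3\rho\ell^2/(2M)+5Mr'^2/(2\lambda)$. Now (9) follows from $r'^2\le2r^2+2\lambda^2\varepsilon^2$.

(ii) If $\xi\in\partial f(z)$ and $|z-y^i|\le r$, then (3) implies

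$$f(y^{i+1})\ge f(y^i)+\langle\xi,s\rangle-2Lr-\rho|s|^2-\rho r^2.$$

This inequality is preserved under convex combinations of such $\xi$. Summing over $i$ and accounting for the forward error gives (10). □

The terms $\lambda L^2$, $\rho\ell^2/M$ and $Mr^2/\lambda$ in (9) have product $\rho L^2r^2\ell^2$, whatever $\lambda$ and $M$ are. Balancing them produces the exponent $2/3$.

## 4. AN INEXACT ALGORITHM

**Shifted Bundle Method.**

**Step 0 (initialization).** Choose $x^0\in C$ and a tolerance $\eta\in(0,L]$. Set $\hat x:=x^0$ and

$$M:=\Big\lceil\frac{24\rho\ell}\eta\Big\rceil,\qquad\lambda:=\begin{cases}\min\Big\{\dfrac{\ell\eta}{16L^2},\dfrac1{6\rho}\Big\}&\text{for a displaced oracle,}\\[2mm]0&\text{for a Goldstein oracle.}\end{cases}$$

**Step 1 (bundle restart).** Call the oracle at $\hat x$, and let $\mathscr B$ consist of the vector returned.

**Step 2 (stopping criterion).** Compute the aggregate $G$. If $|G|\le\eta$, return $\hat x$.

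**Step 3 (trial point and sweep).** Compute $x^+$ by (6), and $\bar g$ by a sweep from $x^+$ to $\hat x$.

**Step 4 (descent test).** If $\langle\bar g,x^+-\hat x\rangle\le-\ell\eta/2$, make a serious step: set $\hat x:=x^+$ and go to Step 1.

**Step 5 (null step).** Compute $g^+$ by (7). Replace $\mathscr B$ by any subset of $\mathscr B\cup\{G,g^+\}$ that contains $G$ and $g^+$. Go to Step 2. □

Two bundle elements suffice. Function values are never used, so errors in them have no effect.

## 5. CONVERGENCE ANALYSIS

Define the noise level

$$\eta_0:=\begin{cases}\max\{\varepsilon,\ Lr/\delta,\ \rho r,\ (\rho L^2r^2/\delta)^{1/3}\}&\text{for a displaced oracle,}\\ \max\{\varepsilon,\ Lr/\delta,\ (\rho Lr)^{1/2}\}&\text{for a Goldstein oracle.}\end{cases}$$

In this section we assume (2) and

$$150\,\eta_0\le\eta\le L.\tag{11}$$

If $150\eta_0>L$, every point of $C$ already has $V_\delta\le L<150\eta_0$.

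Under (11), $\lambda(L+\varepsilon)+r\le\ell/8+\ell/75$. Thus Proposition 3.1 applies to every sweep, and (4) holds throughout. All bundle elements have norm at most $2(L+\varepsilon)\le3L$.

### 5.1. Serious steps

**Lemma 5.1.** *Each serious step decreases $f(\hat x)$ by at least $\delta\eta/8$.*

*Proof.* By the test in Step 4, it suffices to show that $\mathtt E\le\ell\eta/4$.

For a displaced oracle, the first three terms of (9) sum to at most $(\frac1{150}+\frac1{16}+\frac1{16})\ell\eta$. For the last term, use $M\le1+24\rho\ell/\eta$, $1/\lambda\le16L^2/(\ell\eta)+6\rho$ and $\eta\le L$:

$$\frac{Mr^2}{\lambda\ell\eta}\le64\Big(\frac{Lr}{\delta\eta}\Big)^2+780\,\frac{\rho L^2r^2}{\delta\eta^3}+144\Big(\frac{\rho r}\eta\Big)^2.$$

The two upper bounds on $\lambda$ also give

$$\frac{M\lambda\varepsilon^2}{\ell\eta}\le\frac{\varepsilon^2}{16L^2}+\frac{4\varepsilon^2}{\eta^2}.$$

By (11), these two quantities sum to at most $213/150^2+780/150^3<0.01$. Hence $\mathtt E<0.19\,\ell\eta$.

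For a Goldstein oracle, (11) implies $\rho r\le L$. Then (10) gives

$$\frac{\mathtt E}{\ell\eta}\le\frac1{150}+\frac1{24}+\frac{6Lr}{\delta\eta}+\frac{72\rho Lr}{\eta^2}<\frac14.\qquad\square$$

### 5.2. Null steps

**Lemma 5.2.** *There are at most $144L^2/\eta^2+1$ consecutive null steps.*

*Proof.* At a null step, (8) gives $\langle g^+,d\rangle>-\ell\eta/2$. Since $|G|>\eta$, it follows that $\langle g^+,G\rangle<|G|^2/2$. Put $\theta:=|G|^2/(72L^2)\le1$. The next aggregate $G'$ satisfies

$$|G'|^2\le|G+\theta(g^+-G)|^2\le(1-\theta)|G|^2+36\theta^2L^2=|G|^2-\frac{|G|^4}{144L^2}.$$

So $|G|^{-2}$ grows by at least $1/(144L^2)$ at each null step. The method stops once it reaches $\eta^{-2}$. □

### 5.3. Accuracy and complexity

**Theorem 5.3 (Upper bound).** *Assume (2) and (11), and put $\Delta:=f(x^0)-\inf_Cf$. The Shifted Bundle Method returns a point $\hat x\in C$ with*

$$V_\delta(\hat x)\le\eta+\varepsilon\qquad\text{and}\qquad f(\hat x)\le f(x^0).$$

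*Its number of oracle calls is at most*

$$147\Big(1+\frac{8\Delta}{\delta\eta}\Big)\Big(1+\frac{12\rho\delta}\eta\Big)\frac{L^2}{\eta^2}.$$

*Proof.* By Lemma 5.1, there are at most $1+8\Delta/(\delta\eta)$ centers, and their values decrease. By Lemma 5.2, each center uses at most $1+M(144L^2/\eta^2+2)\le147ML^2/\eta^2$ calls. The bound on $V_\delta$ is (5). □

The errors $r$ and $\varepsilon$ need not be known. If $0<150\eta_0\le L$, run the method with $\eta=L,L/2,L/4,\dots$ in turn. Every run satisfying (11) stops, and (5) remains valid in later runs. So, once the last run satisfying (11) has ended, the most recent output always has $V_\delta\le301\eta_0$.

## 6. LIMITS ON THE ATTAINABLE ACCURACY

A *method* is now any randomized procedure that makes adaptive calls in $C+B_\delta(0)$ and returns a point of $C$. It knows $C,L,\rho,\delta,r$, and it may use the function values returned.

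**Theorem 6.1 (Lower bound).** *There are absolute constants $c,c'>0$ with the following property. Let $L,\rho,\delta>0$, $\varepsilon=0$, $0<r\le\delta/2$ and $\bar\delta:=\max\{\delta,L/\rho\}$. Put*

$$\eta_*:=\begin{cases}(\rho L^2r^2/\bar\delta)^{1/3}&\text{for displaced oracles,}\\(\rho Lr)^{1/2}&\text{for Goldstein oracles,}\end{cases}$$

*and assume $\eta_*\le L$. For every integer $D\ge1$, there are a dimension $n\le c'D^{19}(\bar\delta/r)^2$ and a set $C\subset\mathbb R^n$, the product of three balls of radius at most $c'D^3\bar\delta$, such that the following holds.*

*For every method making fewer than $2^D$ calls, there are a function satisfying (2) and an oracle of the given kind for which the output $\bar y$ satisfies*

$$V_\delta(\bar y)\ge c\,D^{-11}\eta_*$$

*with probability at least $0.9$. The function is a maximum of finitely many $\mathscr C^2$ functions, and the oracle's answer depends only on the query point.*

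Since $V_\delta\ge V_{\bar\delta}$, it suffices to treat $\delta=\bar\delta$. After scaling the variable and the function, we may assume

$$L=\delta=1,\qquad\rho\ge1,\qquad r\le1/2,\qquad\eta_*\le1.$$

All constants in $O(\cdot)$ below are absolute.

The hard function has $2^D$ pieces, each with a narrow rounded valley. Inside the valleys, the function slopes along a hidden direction. A small ripple lets the oracle exchange this slope for one that reveals only the next piece. Outside the valleys, the pieces have a common descent direction, so leaving a valley does not produce a critical point either.

### 6.1. The functions

Put

$$N:=2^D,\qquad m:=D+3,\qquad R:=1000m^3,\qquad b:=r/8,\qquad\mu:=b/R^2.$$

Points are triples $y=(X,Y,Z)$ of vectors in $\mathbb R^{n_0}$, where $n_0:=\lceil8R^2\mu^{-2}\ln(160N^2)\rceil$. Thus $n=3n_0=O(D^{19}r^{-2})$. Let $C:=B_R(0)^3$. Let $\mathcal O$ be the open convex set on which all three blocks have norm less than $2R$.

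Let $\mathcal I$ be the family of the $2N-1$ dyadic intervals of $\{0,\dots,N-1\}$, that is, its subsets of the form $\{i2^j,\dots,(i+1)2^j-1\}$. Take unit vectors $u_I$ $(I\in\mathcal I)$, $v_k$ $(0\le k<N)$ and $e$ in $\mathbb R^{n_0}$. They will be chosen at random in Subsection 6.4. Until then we assume that

$$|\langle u_I,u_J\rangle|\le\mu\quad(I\ne J),\qquad|\langle v_i,v_k\rangle|\le\mu\quad(i\ne k).\tag{12}$$

The *coordinates* of $y$ are $x_I:=\langle u_I,X\rangle$, $t_k:=\langle v_k,Y\rangle$ and $\omega:=\langle e,Z\rangle$. With $\psi(s):=(s-2)_+^m$, define

$$T_k(X):=\sum_{I:\,\min I\ge k}\psi(x_I),\qquad A_k(X):=2-\frac1{2mR}\sum_{I\ni k}x_I-T_k(X).$$

Each $k$ lies in $D+1\le m$ intervals. Hence

$$1-T_k\le A_k\le3-T_k\quad\text{on }\mathcal O.\tag{13}$$

The valley width $w$ and a switch $\iota$ depend on the kind of oracle:

$$(w,\iota):=\big((\rho b^2)^{1/3},1\big)\ \text{ (displaced)},\qquad(w,\iota):=(16b,0)\ \text{ (Goldstein)}.$$

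In both cases $b\le w\le1$. Let $\kappa\in(0,1/120]$ be an absolute constant, to be fixed in Lemma 6.2, and put $\gamma:=\kappa b\sqrt{\rho/w}$ and $a:=b/\sqrt{\rho w}$. Then

$$\gamma a=\frac{\kappa b^2}w,\qquad\frac\gamma a=\kappa\rho,\qquad\frac{\kappa\eta_*}{12}\le\gamma\le\kappa,\qquad\gamma=\kappa w\ \text{ if }\iota=1.\tag{14}$$

Let $h(t):=\sqrt{w^2+t^2}-w$. This function is even, convex and $1$-Lipschitz, and

$$\frac{t^2}{3w}\le h(t)\le\frac{t^2}{2w},\qquad h''(t)\ge\frac1{3w}\qquad\text{for }|t|\le w.\tag{15}$$

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. Write $\chi_k:=\chi(t_k/w)$, and define

$$\begin{aligned}\varphi_k&:=(\arctan\omega-A_k)/a+t_k/b,\\ Q_k&:=\gamma a\,\chi_k\sin\varphi_k-\iota\gamma(1-\chi_k)\arctan\omega,\\ P_k&:=A_k\,h(t_k)-4w(1-A_k)_+^3+Q_k,\\ F&:=\gamma\arctan\omega+\max\{-w,P_0,\dots,P_{N-1}\}.\end{aligned}$$

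The function $F$ is a finite maximum of $\mathscr C^2$ functions, so $\partial F$ is the convex hull of the gradients of the active ones. By (14),

$$|Q_k|\le3\kappa w\le w/2.\tag{16}$$

**Lemma 6.2.** *The following hold on $\mathcal O$.*

*(i) Where $A_k>0$,*

$$\sum_{\min I\ge k}\psi'(x_I)\le7m,\qquad|\nabla A_k|\le8m,\qquad\|\nabla^2A_k\|\le13m^2,\qquad\langle\nabla A_k,X\rangle\ge-18m.$$

*(ii) Where $P_k>-2w$, one has $A_k>0$. If in addition $|t_k|\le w$, then $A_k>1/10$.*

*(iii) For a suitable $\kappa$, there is $\Lambda=O(m^5)$, depending only on $m$, such that $F/\Lambda$ is $1$-Lipschitz and $F/\Lambda+\frac\rho2|\cdot|^2$ is convex.*

*Proof.* (i) By (13), $T_k<3$. If $x_I\ge5/2$, then at $x_I$ we have $\psi'\le2m\psi$, $\psi''\le4m^2\psi$ and $x_I\psi'\le5m\psi$. The other intervals number fewer than $2N$, and each has $(x_I-2)_+^{m-2}\le1/(2N)$. Together they contribute at most $m/2$, $m^2$ and $2m$ to the sums of $\psi'$, $\psi''$ and $x_I\psi'$. These sums are therefore at most $7m$, $13m^2$ and $17m$. The linear part of $A_k$ has absolute value and gradient norm at most $1$. This proves (i).

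(ii) By (16), $A_kh(t_k)-4w(1-A_k)_+^3>-2.5w$. If $A_k\le0$, the left side is at most $-4w$. If $|t_k|\le w$ and $0<A_k\le1/10$, it is at most $w/20-4(0.9)^3w<-2.5w$. Both cases are thus impossible.

(iii) Consider a point where $P_k>-2w$, and write $\zeta:=(X,\omega)$ and $t:=t_k$. By (i), the function $\arctan\omega-A_k$ has gradient $O(m)$ and Hessian $O(m^2)$. Differentiating, and using (14) and $b\le w\le1\le\rho$, we obtain

$$|\nabla Q_k|=O(m),\quad|\partial_t^2Q_k|=O(\kappa/w),\quad|\partial_t\nabla_\zeta Q_k|=O\big(m\sqrt{\rho/w}\big),\quad\|\nabla_\zeta^2Q_k\|=O(m^2\rho).$$

The constants do not depend on $\kappa$. Fix $\kappa$ so small that $|\partial_t^2Q_k|\le1/(60w)$.

The function $P_k-Q_k$ has gradient $O(mR)$. Its Hessian has $\zeta\zeta$-block $O(m^2R)$, mixed block $O(m)$, and $tt$-entry $A_kh''(t)\ge0$.

If $|t|>w$, then $Q_k$ is locally independent of $t$, so $\nabla^2P_k\succeq-O(m^2R)\,\mathrm{Id}$.

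If $|t|\le w$, then (ii) and (15) give $\partial_t^2P_k\ge1/(60w)$. The mixed block of $\nabla^2P_k$ has norm $H=O(m\sqrt{\rho/w})$, and for increments $t',\zeta'$,

$$2H|t'||\zeta'|\le\frac{t'^2}{60w}+60wH^2|\zeta'|^2.$$

Hence $\nabla^2P_k\succeq-O(m^2R+m^2\rho)\,\mathrm{Id}$.

Near any point of $\mathcal O$, the maximum defining $F$ involves only the constant $-w$ and pieces that exceed $-2w$ there. So $F$ is locally $O(m^5)$-Lipschitz and locally $O(m^5)\rho$-weakly convex. Since $\mathcal O$ is convex, both properties hold on all of $\mathcal O$. □

Thus $f:=F/\Lambda$ satisfies (2). We work with $F$ and divide by $\Lambda$ at the end.

### 6.2. Absence of critical points

**Lemma 6.3.** *Let $\bar y=(\bar X,\bar Y,\bar Z)\in C$ satisfy $|\bar\omega|\le1$ and $|\bar x_{\{N-1\}}|\le1$. Then, for an absolute constant $c_1>0$,*

$$\operatorname{dist}\big(0,\ \partial^G_1F(\bar y)+\partial^G_1\mathtt i_C(\bar y)\big)\ge c_1\gamma/m^6.$$

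*Proof.* On $B_1(\bar y)$ we have $T_{N-1}=0$. By (13) and (16), $P_{N-1}\ge-w/2$ there. So the constant piece is inactive on this ball, and by Lemma 6.2(ii) every active piece has $A_k>0$.

Let $k_0$ be the least $k$ such that $A_k>0$ somewhere on $B_1(\bar X)$. Partition $\{k_0,\dots,N-1\}$ into a family $\Pi$ of at most $m$ dyadic intervals, and put $u:=\sum_{I\in\Pi}u_I$. Where $A_{k_0}>0$ we have $T_{k_0}<3$, and hence $x_I\le4$ for all $I\in\Pi$. It follows that

$$\langle X,u\rangle\le6m\quad\text{on }B_1(\bar X).\tag{17}$$

Define a direction $d=(d_X,0,d_Z)$ by

$$d_X:=u-\frac{\bar X}{160m^2R},\qquad d_Z:=-160m^2\Big(e+\frac{\bar Z}R\Big).$$

Then $|d_X|\le2m$ and $|d|=O(m^2)$.

*Normal vectors.* Let $y\in C\cap B_1(\bar y)$. If $|X|=R$, then (17) gives

$$\langle X,d_X\rangle\le6m-\frac{R-1}{160m^2}\le0.$$

If $|Z|=R$, then $\langle Z,e+\bar Z/R\rangle\ge-2+(R-1)\ge0$. So $d$ has nonpositive inner product with every element of $\partial^G_1\mathtt i_C(\bar y)$.

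*Subgradients.* Let piece $k$ be active at $y\in B_1(\bar y)$. Then $k\ge k_0$, so exactly one member of $\Pi$ contains $k$. By (12) and Lemma 6.2(i),

$$\langle\nabla A_k,u\rangle\le-\frac{1-m^2\mu}{2mR}+7m^2\mu\le-\frac1{3mR},\qquad\langle\nabla A_k,\bar X\rangle\ge-26m.$$

Let $\alpha$ and $\beta$ be the derivatives of $A_k$ and $\arctan\omega$ at $y$ along $d$. The preceding bounds, together with $|\omega|\le2$ and $\langle e,d_Z\rangle\le-80m^2$, give

$$\beta\le-16m^2\le\alpha\le-\frac1{6mR}.$$

Put $\tilde\chi:=1-\iota(1-\chi_k)\ge\chi_k$. The derivative of $\gamma\arctan\omega+P_k$ along $d$ equals

$$\big[h(t_k)+12w(1-A_k)_+^2+\gamma\tilde\chi\big]\alpha+\gamma(\tilde\chi+\chi_k\cos\varphi_k)(\beta-\alpha).$$

The second summand is nonpositive. The bracket is at least $\gamma$. Indeed, either $\tilde\chi=1$, or else $\iota=1$ and $|t_k|\ge w/2$, in which case $h(t_k)\ge w/12\ge\gamma$.

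Every element of $\partial^G_1F(\bar y)+\partial^G_1\mathtt i_C(\bar y)$ therefore has inner product at most $-\gamma/(6mR)$ with $d$. Dividing by $|d|$ completes the proof. □

### 6.3. The oracles

Assign a *generation* to each vector and to its coordinate. The vector $u_I$ has generation $\min I$, and $e$ has generation $\infty$. The vector $v_k$ has generation $k$ in the displaced case and $\infty$ in the Goldstein case.

The *rank* of a point is the least $j\le N-1$ such that all its coordinates of generation at least $j$ have absolute value at most $\mu$. If there is no such $j$, the point has no rank.

**Lemma 6.4.** *There is an oracle for $F$, of the required kind, whose answer at a query $q$ of rank $j$ is given by a formula involving only $j$, $q$ and the vectors of generation at most $j$.*

*Proof.* At a query with no rank, return the exact value and the subgradient of least norm.

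Let $q$ have rank $j$. Then $T_j=0$, so $A_j\ge1$. For $k\le j$, the terms of $T_k$ of generation at least $j$ vanish near $q$. Hence $A_k$ and $\nabla A_k$ involve only vectors of generation at most $j$.

Let $q'$ be obtained from $q$ by moving $Z$ along $e$ until $\omega=0$. The evaluation points will be obtained from $q'$ by adding $\theta v_k$ to $Y$, with $|\theta|\le(1+2\pi)b+\mu$. They lie within $8b=r$ of $q$. Such a move changes no $A_i$, and by (12) it changes each $t_i$ with $i\ne k$ by at most $8b\mu\le b/8$.

If $i\ne k$ and $|t_i|\le\mu$ at $q$, then $|t_i|\le b/4$ after the move. By (13)–(15), we then have

$$P_i\le\frac{3b^2}{32w}+\frac{\kappa b^2}w<\frac{b^2}{3w}.\tag{18}$$

*Displaced case.* For each $k\le j$, move $t_k$ away from zero, upward if $t_k=0$, by the unique amount in $[b,(1+2\pi)b)$ that makes $\varphi_k\equiv\pi\pmod{2\pi}$. Call the resulting point $z^k$ and its new coordinate $\hat t_k$. Then

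$$\hat P_k:=P_k(z^k)=A_kh(\hat t_k)-4w(1-A_k)_+^3.$$

Let $k$ be the first index maximizing $\hat P_k$. In particular, $\hat P_k\ge\hat P_j\ge b^2/(3w)$.

We claim that piece $k$ is active at $z^k$. Pieces $i>j$ are covered by (18). Let $i\le j$, $i\ne k$, and suppose that $P_i(z^k)>0$, since otherwise there is nothing to prove. Then $A_i>0$. The coordinate $t_i'$ of $z^k$ satisfies $|\hat t_i|\ge|t_i'|+b/2$. By convexity of $h$,

$$\hat P_i-P_i(z^k)\ge A_i\,h(b/2)-\gamma a\,\chi(t_i'/w).$$

If $|t_i'|\ge w$, the last term vanishes. Otherwise $A_i>1/10$ by Lemma 6.2(ii), and $A_ih(b/2)\ge b^2/(120w)\ge\gamma a$. In both cases $P_i(z^k)\le\hat P_i\le\hat P_k$, which proves the claim.

The oracle returns $F(z^k)=\hat P_k$ and the gradient of $\gamma\arctan\omega+P_k$ at $z^k$. The partial derivative in $\omega$ is $\gamma\chi_k(1+\cos\varphi_k)=0$, so the $Z$-block of this gradient vanishes. Its other blocks are multiples of $\nabla A_k$ and $v_k$, with coefficients determined by $A_k$ and $\hat t_k$. The answer has the required form.

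*Goldstein case.* Now $|t_i|\le\mu$ at $q$ for every $i$. Move $t_j$ to the values $t^\pm$ for which $\pm t^\pm\in[b,(1+2\pi)b)$ and $\varphi_j\equiv\pi\pmod{2\pi}$. These values depend only on $A_j$. At the resulting points $z^\pm$ we have $P_j=A_jh(t^\pm)\ge b^2/(3w)$, so piece $j$ is active by (18).

Since $|t^\pm|<w/2$, we have $\chi_j=1$ near both points, and the partial derivatives in $\omega$ again vanish. The partial derivatives in $t_j$ are $A_jh'(t^\pm)-\kappa b/w$. They have opposite signs, because $\pm h'(t^\pm)\ge b/(2w)$.

The oracle returns $F(z^+)$ and the convex combination of the two gradients whose $Y$-block is zero. This vector is a multiple of $(\nabla A_j,0,0)$. Its coefficient and the returned value are determined by $A_j$. □

### 6.4. Proof of Theorem 6.1

Choose the $3N$ vectors $u_I,v_k,e$ independently and uniformly on the unit sphere, independently of the method's random choices. We may assume that the method makes exactly $N-1$ calls $q^0,\dots,q^{N-2}$ and is defined for arbitrary sequences of answers. Write $q^{N-1}$ for its output.

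Consider a simulated run. At call $s$, let $j$ be the least index in $\{0,\dots,s\}$ such that all coordinates of $q^s$ of generations $j,\dots,s-1$ have absolute value at most $\mu$. Answer by the rank-$j$ formula of Lemma 6.4, divided by $\Lambda$, or by zero if the formula is undefined. This answer involves only $q^s$ and vectors of generation at most $s$. By induction, $q^s$ is independent of all vectors of generation at least $s$.

For a uniform unit vector $u$ and an independent vector $z$ with $|z|\le2R$, the spherical cap estimate [Bal97, Lemma 2.2] gives

$$\Pr\big(|\langle u,z\rangle|>\mu\big)\le2\exp\Big(-\frac{n_0\mu^2}{8R^2}\Big)\le\frac1{80N^2}.$$

Take a union bound over at most $8N^2$ inner products. With probability at least $0.9$, condition (12) holds and, for every $s\le N-1$, all coordinates of $q^s$ of generation at least $s$ have absolute value at most $\mu$. By averaging, we can fix vectors satisfying (12) for which this event has probability at least $0.9$ over the method's random choices.

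On this event, the index $j$ used at each call is the true rank of the query. So the simulated run coincides with the run on $f=F/\Lambda$ with the oracle of Lemma 6.4. The output satisfies the hypotheses of Lemma 6.3, and (14) gives

$$V_1(q^{N-1})\ge\frac{c_1\gamma}{m^6\Lambda}\ge c\,D^{-11}\eta_*.\qquad\square$$

### 6.5. The optimal exponents

Fix $L,\rho,\delta$, let $\varepsilon=0$, and let $C$ range over compact convex sets in all dimensions. Call $s>0$ *attainable* if there are a method, a constant $K$ and a polynomial with the following property for all sufficiently small $r$. For every problem satisfying (2) and every oracle of the given kind, the method returns a point with $V_\delta\le Kr^s$ with probability at least $1/2$, and its number of calls is bounded by the polynomial in $n$, $1/r$ and $\operatorname{diam}C$.

**Corollary 6.5.** *The largest attainable exponent is $2/3$ for displaced oracles and $1/2$ for Goldstein oracles. If the guarantee is required to hold uniformly in $\rho$, no exponent is attainable, even for displaced oracles.*

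*Proof.* Theorem 5.3 with $\eta=150\eta_0$ and $\Delta\le L\operatorname{diam}C$ shows that $2/3$ and $1/2$ are attainable.

Conversely, apply Theorem 6.1 with $D=\lceil\ln^2(1/r)\rceil$. As $r\to0$, the dimension and the diameter are polynomially bounded in $1/r$, while $2^D$ exceeds every polynomial in $1/r$. The factor $D^{-11}$ decays more slowly than any positive power of $r$. This excludes larger exponents.

For the last assertion, take $\rho=L\delta/r^2$. Then $\bar\delta=\delta$ and $\eta_*=L$. □

## 7. CONCLUDING REMARKS

For weakly convex functions, subgradients taken at nearby points and averages of such subgradients are different kinds of error. In the sense of Corollary 6.5, they cost $r^{2/3}$ and $r^{1/2}$, whereas a forward error $\varepsilon$ costs $O(\varepsilon)$. The hard functions are lower-$\mathscr C^2$, and hence regular. So regularity and a Lipschitz bound, the setting of [HSS12], do not suffice for any guarantee of order $r^s$ in that sense.

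The results have three limitations.

- The dependence of the cube root on $\delta$ is proved sharp, up to logarithms, only for $\delta\ge L/\rho$. For smaller radii the two bounds differ by a further factor $(L/(\rho\delta))^{1/3}$, and our gain over the square root disappears when $\delta$ is of order $(Lr/\rho)^{1/2}$.
- The lower bound uses a dimension that grows as $r\to0$, and says nothing about a fixed dimension.
- The lower bound also uses that function values are displaced and that the evaluation point is not disclosed. Theorem 5.3 applies to a known rounding rule as well, but we do not know whether it is optimal there.
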